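# How Many Quantiles Does a Near-Shortest Conformal Interval Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Interquantile Regression (CIR) builds a prediction interval from $T$ equiprobable bins. We determine how close to the shortest interval such a method can come, and how much is gained by evaluating the model elsewhere. We fix a miscoverage level $\alpha\le1/3$ and assume that the black box is exact and that the conditional densities are log-concave, or $s$-concave for a fixed $s\in(-1,0)$.

With equiprobable quantiles, the worst-case relative excess length is at least of order $1/T$, however they are processed. Moving the levels to an arcsine grid lowers it to order $1/T^2$ at the same cost. This rate is optimal. More generally, with $r$ adaptive rounds of $m\ge2$ evaluations of the quantile function, distribution function or density, the best worst-case excess lies between $(c/m)^{2r}$ and $(C/m)^{2r}$. Both lower bounds allow randomized prediction sets of any shape, merely marginal coverage and unlimited calibration data.

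For deterministic distribution-free rules that use $m$ fixed levels, we also find the exact constant. In the log-concave case the optimal excess is $(\pi^2/2+o(1))/(m^2\log(1/\alpha))$.

## 1 Introduction

Conformal prediction turns a fitted model into prediction sets whose coverage is guaranteed in finite samples. Since every conformal method has this guarantee, methods are compared by the length of their sets and by the computation they require.

Quantile-based methods show the tension between these two criteria. Conformalized quantile regression (CQR; Romano, Patterson and Candès 2019) evaluates two conditional quantiles and cannot adapt to skewness. Conformal histogram regression (CHR; Sesia and Romano 2021) adapts, but it builds and searches a histogram for each input. CIR and CIR+ (Guo, Luo and Zhou 2026) dispense with the histogram. They evaluate the quantiles at levels $0,1/T,\dots,1$ and merge adjacent bins, starting from the narrowest. Their justification is that, for exact quantiles and large $T$, the result approximates the shortest interval.

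However, this argument does not say how large $T$ must be, or whether equiprobable bins are a good use of the evaluations. We answer both questions for an exact black box and fixed $\alpha\le1/3$. Unimodality alone gives no uniform guarantee for unions of bins, so we work with log-concave densities and their heavy-tailed, $s$-concave extensions. The results are as follows.

| Information about the test input | Best worst-case relative excess length | Theorem |
|---|---|---|
| Quantiles at levels $i/T$ | $\Omega(T^{-1})$, attained when $\alpha T\ge2$ is an integer | 4.3 |
| Quantiles at levels $\sin^2(\pi i/2T)$ | $\Theta(T^{-2})$ | 4.4, 4.5 |
| Any $r$ rounds of $m\ge2$ evaluations | $(\Theta(m))^{-2r}$ | 4.5 |

Thus CIR can be improved quadratically, and no further without adaptive evaluation. For deterministic distribution-free rules we also obtain the leading constant (Theorem 4.6).

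The upper bounds come from one sharp inequality. Suppose that the shortest interval puts a fraction $p$ of its miscoverage in the left tail and that we use a fraction $\theta$ instead. For a log-concave law, the relative excess length is at most the Kullback–Leibler divergence between Bernoulli$(p)$ and Bernoulli$(\theta)$, divided by $\log(1/\alpha)$. The main lower bound hides the shortest interval at a sequence of decreasing scales while preserving log-concavity.

Section 2 reviews earlier work. Section 3 sets up the problem and gives two algorithms. Section 4 states the theorems, Section 5 evaluates them at 90% coverage, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Related Work

Several papers prove length guarantees for discretized conformal methods. Sesia and Romano (2021) show that CHR is asymptotically shortest for unimodal laws. Luo and Zhou (2025) threshold equiprobable bins and compare the result with a density level set, up to an error linear in the bin width. Gao et al. (2025) make no shape assumption and compete with an oracle whose coverage is raised by a slack that includes the grid step. These are upper bounds. Ohn (2026) proves minimax lower bounds in the sample size, and Zheng and Zhu (2026) allocate a budget of draws from a generative model. We know of no earlier lower bound on length in terms of the number of quantile evaluations.

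Choosing the narrowest of several quantile windows is an old idea (Chen and Shao 1999). It is used in conformal prediction by Chernozhukov, Wüthrich and Zhu (2021) and by Zou, Zhu and Nan (2026). The work closest to our Theorem 4.2 is Wang (2026), who derives the first-order length of a tail allocation as $\alpha\to0$ under tail conditions. Our inequality holds at fixed $\alpha$, uniformly over a class. It rests on the hazard monotonicity that follows from Borell (1975); see also Laha and Wellner (2017). Asymmetric Laplace laws serve as comparison laws in other log-concave inequalities (Gaxiola et al. 2025).

We borrow several other tools. Arcsine spacing is the Fisher-information spacing of the Bernoulli family, familiar from coding (Rissanen 1996) and from the t-digest (Dunning and Ertl 2019). The randomized score is that of Romano, Sesia and Candès (2020). Batched bracketing is classical (Kiefer 1953; Karp and Miranker 1968), as is hiding an optimum in nested regions (Nemirovski and Yudin 1983). Our lower bounds use the excess-mass decomposition of length (Polonik 1995; Ohn 2026, Lemma 3.1).

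## 3 Proposed Method

### 3.1 Problem Setup

Let $f_x$, $F_x$ and $Q_x$ be the density, distribution function and quantile function of $Y$ given $X=x$. The values $Q_x(0)$ and $Q_x(1)$ are the ends of the support and may be infinite. Fix $\alpha\in(0,1/3]$. For $\theta\in[0,1]$, the *window* with allocation $\theta$ is
$$[\,Q_x(\alpha\theta),\ Q_x(1-\alpha+\alpha\theta)\,].$$
It has conditional probability $1-\alpha$. Write $W_x(\theta)$ for its length. The oracle length is $L(x)=\min_\theta W_x(\theta)$. We drop $x$ when a single law is discussed.

**Methods.** An *$(m,r)$-method* learns about the test input $X$ only through $r$ rounds of queries. In each round it requests at most $m$ values of $Q_X$, $F_X$ or $f_X$, at arguments that may depend on earlier answers. It then outputs a set $C\subseteq\mathbb R$. All of its choices are measurable. They may depend on the joint law of $(X,Y)$ and on any side information independent of the test pair, such as calibration data and random seeds.

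The method is *valid* if $\mathbb P(Y\in C)\ge1-\alpha$. When $\mathbb EL(X)<\infty$, its *excess* is
$$\frac{\mathbb E|C|}{\mathbb E L(X)}-1,$$
where $|C|$ is Lebesgue measure. With an exact black box, CQR is a $(2,1)$-method, and CIR and CIR+ are $(T+1,1)$-methods.

**Distributions.** Let $\mathcal P_0$ be the class of log-concave densities. For $\gamma>0$, let $\mathcal P_\gamma$ contain the densities $f$ for which $f^{-\gamma/(1+\gamma)}$ is convex, with value $+\infty$ where $f=0$. These are the $s$-concave densities with $s=-\gamma/(1+\gamma)$. The classes grow with $\gamma$, and all their members are unimodal. Student and Pareto laws of index $\nu$ belong to $\mathcal P_{1/\nu}$.

### 3.2 Interquantile Regression on the Arcsine Grid

The first algorithm changes the levels of CIR. Its bins have unequal probabilities, so it compares them by length per unit of probability.

> **Algorithm 1: Arcsine CIR**
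>
> **Input:** training data, $n$ calibration pairs, a test input $x$, $T$ and $\alpha$.
>
> 1. Put $t_i=\sin^2(\pi i/(2T))$ for $0\le i\le T$. Fit ordered quantiles $\hat q_i$ at $t_1,\dots,t_{T-1}$, and set $\hat q_0=-\infty$, $\hat q_T=\infty$.
> 2. Give the bin $I_i(x)=(\hat q_{i-1}(x),\hat q_i(x)]$ the mass $\mu_i=t_i-t_{i-1}$ and the cost $|I_i(x)|/\mu_i$.
> 3. Order the bins by starting from a cheapest one and repeatedly attaching the cheaper adjacent bin.
> 4. For $y\in I_i(x)$, let $s(x,y,U)$ be $U\mu_i$ plus the mass of the bins that precede $I_i(x)$. Each data point has its own independent $U\sim\mathrm{Unif}(0,1)$.
> 5. Let $\hat\tau$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration score, or $1$ if this rank exceeds $n$.
>
> **Output:** the interval $C_{\hat\tau}(x,U)$, where $C_\tau(x,U)=\{y:s(x,y,U)\le\tau\}$.

Like CIR, this takes $O(T)$ operations per input, and its score does not depend on $\alpha$.

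### 3.3 Interquantile Regression with More Rounds

If quantiles can be evaluated on demand, the grid can be refined separately for each input.

> **Algorithm 2: Arcsine search**
>
> **Input:** $x$, $\alpha$, $m\ge2$ and $r\ge1$. Put $k=\lfloor m/2\rfloor$, and start from the bracket $[0,\pi/2]$.
>
> Repeat $r$ times:
>
> 1. Divide the bracket into $k+1$ parts of equal length $h$.
> 2. At each of the $k$ interior division points $\vartheta$, evaluate the window with allocation $\sin^2\vartheta$.
> 3. Replace the bracket by $[\vartheta^*-h,\vartheta^*+h]$, where $\vartheta^*$ gives the shortest of these windows.
>
> **Output:** the shortest window of the last round.

With exact quantiles this is an $(m,r)$-method with conditional coverage $1-\alpha$. With estimated quantiles, its endpoints can be calibrated as in CQR.

## 4 Theoretical Results

We first record the usual guarantee, which needs no assumption on the black box.

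**Theorem 4.1 (Finite-sample coverage).** *If the calibration and test pairs are exchangeable given the training data, the output of Algorithm 1 covers $Y$ with probability at least $1-\alpha$.*

*Proof.* The $n+1$ scores are exchangeable, and $Y$ is covered exactly when its score is at most $\hat\tau$. The standard rank argument applies. ∎

The remaining results use two assumptions.

1. **(Exactness)** The black box returns true values.
2. **(Shape)** Every conditional density belongs to $\mathcal P_\gamma$, for a fixed $\gamma\ge0$.

Neither algorithm needs to know $\gamma$. Put $\lambda(z)=(z^\gamma-1)/\gamma$, read as $\log z$ when $\gamma=0$, and define
$$\Lambda=-\lambda(\alpha),\qquad K=(1+\gamma)4^{\gamma+1},$$
$$d(u,a)=u\lambda(u/a)-u+a,\qquad D(p\|\theta)=d(p,\theta)+d(1-p,1-\theta).$$
Here $u\lambda(u/a)=0$ when $u=0$, and $d\ge0$ by Lemma A.1. For $\gamma=0$, we have $\Lambda=\log(1/\alpha)$ and $K=4$, and $D$ is the binary Kullback–Leibler divergence.

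For $0<p<1$, let $P_p\in\mathcal P_\gamma$ have density $(1+\gamma|y|/p)^{-1-1/\gamma}$ for $y\le0$, and the same expression with $1-p$ in place of $p$ for $y\ge0$. When $\gamma=0$, this means the asymmetric Laplace density with pieces $e^{y/p}$ and $e^{-y/(1-p)}$.

**Theorem 4.2 (Cost of a wrong allocation).** *Let $f\in\mathcal P_\gamma$, and let $p$ minimize $W$. For every $\theta\in(0,1)$,*
$$\frac{W(\theta)}{L}\le1+\frac{D(p\|\theta)}{\Lambda}.\tag{1}$$
*Equality holds for $P_p$ whenever $\alpha\theta\le p$ and $\alpha(1-\theta)\le1-p$.*

*More generally, put $u=\alpha p$ and $v=\alpha(1-p)$. If random variables $A,B$ take finitely many values in $(0,1)$ and $\mathbb E(A+B)=\alpha$, then*
$$\frac{\mathbb E[Q(1-B)-Q(A)]}{L}\le1+\frac{\mathbb E[d(u,A)+d(v,B)]}{\alpha\Lambda}.\tag{2}$$

*Proof.* By Borell (1975), $f\in\mathcal P_\gamma$ implies that $F^{-\gamma}$ and $(1-F)^{-\gamma}$ are convex. For $\gamma=0$, the conclusion is that $F$ and $1-F$ are log-concave. Let $w=Q'=1/(f\circ Q)$, which is continuous and positive on $(0,1)$. Differentiating shows that $t^{1+\gamma}w(t)$ is nondecreasing and $(1-t)^{1+\gamma}w(t)$ is nonincreasing.

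Suppose $0<p<1$. Then $W'(p)=0$ gives $w(u)=w(1-v)=:\omega$. The function $w(t)$ lies below $\omega(u/t)^{1+\gamma}$ for $t<u$ and above it for $t>u$. Integrating, and arguing likewise on the right, gives for all $a,b\in(0,1)$
$$Q(u)-Q(a)\le\omega u\lambda(u/a),\qquad Q(1-b)-Q(1-v)\le\omega v\lambda(v/b).$$
Hence
$$Q(1-b)-Q(a)\le L+\omega\{u\lambda(u/a)+v\lambda(v/b)\}.\tag{3}$$
At $(a,b)=(p,1-p)$ the left side vanishes, so $\omega\le L/(\alpha\Lambda)$.

If $p=0$, take $\omega=w(1-\alpha)$. Then (3) still holds because $Q(0)\le Q(a)$, and letting $a=1-b\to0$ gives the same bound on $\omega$. The case $p=1$ is symmetric.

Taking expectations in (3) proves (2). The choice $A=\alpha\theta$, $B=\alpha(1-\theta)$ gives (1).

For $P_p$ we have $Q(t)=-p\lambda(p/t)$ when $t\le p$, and $Q(1-t)=(1-p)\lambda((1-p)/t)$ when $t\le1-p$. Since $\lambda(z/\alpha)=\alpha^{-\gamma}(\lambda(z)+\Lambda)$, it follows that $W(\theta)=\alpha^{-\gamma}(\Lambda+D(p\|\theta))$ in the stated range. The window with $\theta=p$ is a superlevel set of the density, so $L=\alpha^{-\gamma}\Lambda$. ∎

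The next theorem limits CIR, CIR+ and every other way of processing equiprobable quantiles.

**Theorem 4.3 (Equiprobable levels).** *For each $T\ge3$ there is a joint law with log-concave conditional densities under which every valid method that queries only $Q_X(0),Q_X(1/T),\dots,Q_X(1)$ has excess at least*
$$\frac1{500\,T\log(1/\alpha)}.$$
*Conversely, if $\alpha T\ge2$ is an integer, then under Assumptions 1–2 the shortest union of $(1-\alpha)T$ consecutive bins has excess at most $2K/(\alpha\Lambda T)$.*

The arcsine grid squares this rate, for a whole range of coverage levels at once.

**Theorem 4.4 (Arcsine levels).** *Under Assumptions 1–2, for every $x$ and every $\alpha\in[25/T^2,1/3]$, the interval $C_{1-\alpha}(x,U)$ has conditional coverage $1-\alpha$ on average over $U$, and*
$$\mathbb E_U|C_{1-\alpha}(x,U)|\le\Big(1+\frac{\pi^2K}{4\alpha\Lambda\,T^2}\Big)L(x).$$

In particular, given the calibration data, the bound applies to the output of Algorithm 1 with $1-\hat\tau$ in place of $\alpha$, whenever this value lies in the stated range. For i.i.d. data, $\hat\tau$ is an order statistic of $n$ independent uniform variables.

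Our main lower bound shows that the exponent $2$ is optimal and gives the value of each further round.

**Theorem 4.5 (Arbitrary evaluations).** *There is an absolute constant $c>0$ such that, for all $m,r\ge1$, some joint law with log-concave conditional densities forces every valid $(m,r)$-method to have excess at least*
$$\alpha\,(c/m)^{2r}.$$
*Conversely, for $m\ge2$ and under Assumptions 1–2, the output of Algorithm 2 satisfies, at every $x$,*
$$|C|\le\Big(1+\frac K\Lambda\Big(\frac4{m+1}\Big)^{2r}\Big)L(x).$$

For fixed $\alpha$, $\gamma$ and $r$, worst-case excess $\varepsilon$ therefore takes $\Theta(\varepsilon^{-1/(2r)})$ evaluations. With unrestricted rounds it takes $\Theta(\log(1/\varepsilon))$, as one sees by using $m=1$ in the lower bound and $m=4$ in the upper bound.

Finally, consider deterministic rules that map the quantiles at $m$ prescribed levels to an interval. Call such a rule *distribution-free* if its interval has probability at least $1-\alpha$ for every law with an everywhere positive density. Let $\mathcal E_m$ be the infimum of $\sup_{f\in\mathcal P_\gamma}(|C|/L-1)$ over all choices of levels and all distribution-free rules.

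**Theorem 4.6 (Sharp constant).** *For fixed $\alpha\le1/3$ and $\gamma\ge0$,*
$$\lim_{m\to\infty}m^2\mathcal E_m=\frac{(1+\gamma)\pi^2}{2\Lambda}.$$

**Remark.** Unimodality cannot replace Assumption 2 in Theorem 4.4, for any grid. Pick $u\in(0,\alpha)$ off the grid, and let $Q'=1$ on $[u,u+1-\alpha]$ and $Q'=M>1$ elsewhere. This law is unimodal and has $L=1-\alpha$. The bins inside its shortest interval have total mass below $1-\alpha$, and the length of every other bin diverges with $M$. So the expected length of a valid union of bins diverges, even with randomization.

## 5 Numerical Illustration

We evaluate the bounds for exact quantiles, log-concave laws and $\alpha=0.1$. All entries come from closed forms; no simulations were run.

| Rule, before calibration | Levels | Worst-case excess |
|---|---|---|
| Equal-tailed window (CQR) | 2 | between 27.8% and 30.2% |
| Shortest 90 consecutive bins of 100 (CIR) | 101 | at least 4.1% |
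| Shortest of four chosen windows | 8 | at most 3.2% |
| Algorithm 1 with $T=100$ | 99 | at most 0.43% |

In the first row, the exponential law gives the ratio $\log19/\log10$. The upper bound follows from (1) and $D(p\|1/2)\le\log2$.

In the second row, take $P_p$ with $p\to0$, for which $L=\log10$. The first and last windows are unbounded. The window starting at level $j/100$, for $1\le j\le9$, has limiting length $\log\frac{100-j}{10-j}\ge\log11$.

In the third row, use the allocations $0.07$, $0.33$, $0.67$ and $0.93$. We have $D(0\|0.07)<0.073$, while $D(0.175\|0.07)$, $D(0.175\|0.33)$ and $D(0.5\|0.33)$ are all below $0.062$. By symmetry and convexity in $p$, every $p$ is within divergence $0.073$ of one of the four allocations, so (1) applies. Eight levels thus have a better worst case than the 101 levels used in the synthetic experiments on CIR.

The last row is Theorem 4.4.

## 6 Conclusion

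For an exact black box and densities in $\mathcal P_\gamma$, a worst-case excess of $\varepsilon$ takes on the order of $1/\varepsilon$ equiprobable quantiles, $1/\sqrt\varepsilon$ well-placed quantiles, or $\log(1/\varepsilon)$ sequential evaluations. Randomization, disconnected sets and more calibration data do not improve these orders.

The results isolate the cost of discretization. They do not bound the error of estimating quantiles, which may dominate in small samples, particularly at the extreme levels of the arcsine grid. We have also not matched the constants or the dependence on $\alpha$ in Theorems 4.3 and 4.5.

## A Additional Theoretical Results

**Lemma A.1.** *(i) For $u\ge0$ and $a>0$,*
$$0\le d(u,a)\le2(1+\gamma)\max(1,u/a)^{\gamma+1/2}(\sqrt u-\sqrt a)^2.$$
*In particular, $d(u,a)\le K(\sqrt u-\sqrt a)^2$ if $u\le4a$. Also, $d(u,a)\le a$ if $u\le a$.*

*(ii) If $0<\vartheta<\pi/2$ and $|\varphi-\vartheta|\le\epsilon\min(\vartheta,\pi/2-\vartheta)$ with $0\le\epsilon\le1$, then*
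$$D(\sin^2\varphi\,\|\sin^2\vartheta)\le2(1+\gamma)(1+\epsilon)^{2\gamma+1}(\varphi-\vartheta)^2.$$

*Proof.* Write $d(u,a)=a\,g(u/a)$ with $g(z)=z\lambda(z)-z+1$, and let $H(z)=(\sqrt z-1)^2$. Both functions vanish at $1$, together with their first derivatives. Moreover,
$$g''(z)=(1+\gamma)z^{\gamma-1}=2(1+\gamma)z^{\gamma+1/2}H''(z).$$
Integrating twice from $1$ proves the displayed bound in (i). Since $g$ is convex and $g(0)=1$, we also have $g\le1$ on $[0,1]$.

For (ii), concavity of the sine gives $\sin\varphi\le(1+\epsilon)\sin\vartheta$ and $\cos\varphi\le(1+\epsilon)\cos\vartheta$. Apply (i) to both terms of $D$, and use $(\sin\varphi-\sin\vartheta)^2+(\cos\varphi-\cos\vartheta)^2\le(\varphi-\vartheta)^2$. ∎

**Lemma A.2.** *Let $f\in\mathcal P_\gamma$, let $p$ minimize $W$, and let $\theta'$ lie strictly between $\theta\in(0,1)$ and $p$. Then $W(\theta')<W(\theta)$, unless both equal $L$.*

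*Proof.* If $W(\theta')\ge W(\theta)$, the maximum of $W$ between $\theta$ and $p$ is attained at an interior point. There $W'=0$, so $f$ takes a common value at the two ends of the window. By the convexity that defines $\mathcal P_\gamma$, the density is at least this value inside the window and at most this value outside. The window is therefore shortest, and the maximum equals $L$. ∎

### Proof of Theorem 4.3

Put $p=1/T\le1/3$ and, for $z\ge0$,
$$g_0(z)=\min(1,e^{1-2z}),\qquad g_1(z)=\min(e^{-2z/3},4e^{-2z}).$$
Both functions are log-concave and nonincreasing, equal $1$ at $0$, and integrate to $1$. Below height $1/2$, both decay exponentially at rate $2$.

Let $X$ be uniform on $\{0,1\}$. Set $f_i(y)=g_i(-y/p)$ for $y\le0$ and $f_i(y)=e^{-y/(1-p)}$ for $y\ge0$. These are log-concave densities whose quantiles agree at every level in $\{0\}\cup[p,1]$. The output $C$ is therefore independent of $X$.

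Let $h=\alpha/(1-p/2)$, so that $\alpha\le h\le2/5$. The set $\{f_i<h\}$ has probability $(1-p)h+ph/2=\alpha$. The shortest intervals are thus
$$S_i=[-pz_i,\ (1-p)\log(1/h)],\qquad z_0=\tfrac12\log(e/h),\quad z_1=\tfrac12\log(4/h).$$
Their lengths are at most $\log(1/h)+p\log2\le\frac54\log(1/\alpha)$. For every set $C$,
$$|C|-|S_i|=\frac{\int_Cf_i-(1-\alpha)}h+\int_{C\triangle S_i}\Big|1-\frac{f_i}h\Big|.\tag{4}$$
With $i=X$, the first term on the right has nonnegative expectation by validity.

Let $G=z_1-z_0=\frac12\log(4/e)\in(0.19,0.2)$. For $z\in(z_0,z_1)$, the point $y=-pz$ lies in $S_1\setminus S_0$.

- If $y\in C$ and $X=0$, the integrand in (4) is $1-e^{-2(z-z_0)}\ge z-z_0$.
- If $y\notin C$ and $X=1$, it is at least $\frac23(z_1-z)$, because $\log g_1$ has slope at most $-2/3$.

Since $C$ and $X$ are independent,
$$\mathbb E|C|-\mathbb EL(X)\ge\frac p3\int_{z_0}^{z_1}\min(z-z_0,z_1-z)\,dz=\frac{pG^2}{12}\ge\frac1{400T}.$$
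Dividing by $\mathbb EL(X)$ proves the lower bound.

For the converse, put $k=\alpha T$ and let $p$ now denote an optimal allocation. Take the nearest $\theta\in\{1/k,\dots,(k-1)/k\}$. Then $|p-\theta|\le1/k\le\min(\theta,1-\theta)$. Lemma A.1(i) and the inequality $(\sqrt u-\sqrt a)^2\le|u-a|$ give $D(p\|\theta)\le2K/k$. Apply (1). ∎

### Proof of Theorem 4.4

Bin $i$ has probability $\mu_i$, so the score is uniform given $X=x$. This proves the coverage statement.

**The greedy order is optimal.** The cost of an interior bin is the average of $w=Q'$ over its range of levels, and the two end bins have infinite cost. By unimodality, $w(b)\le\max(w(a),w(a'))$ whenever $a<b<a'$. The costs inherit this property by the mean value theorem. They are therefore nondecreasing in both directions from a cheapest bin, and Algorithm 1 lists the bins in order of cost.

Consequently the inclusion probabilities of $C_{1-\alpha}$ solve the fractional knapsack problem. That is, $C_{1-\alpha}$ has the least expected length among random unions of bins with expected mass $1-\alpha$. It suffices to exhibit one such union that satisfies the bound.

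**Rounding.** Put $\Delta=\pi/(2T)$. Then $t_1\le\Delta^2$ and $\alpha\ge9\Delta^2$. For $a\in[t_1,1/3]$, choose $i\ge1$ with $t_i\le a<t_{i+1}$, and let $\mathrm{rd}(a)\in\{t_i,t_{i+1}\}$ be random with mean $a$. Write $s_0=\sqrt{t_i}$, $s=\sqrt a$ and $s_1=\sqrt{t_{i+1}}$. We have $s_1-s_0\le\Delta$ and $s_1\le2s_0$. Hence $a\le4\,\mathrm{rd}(a)$, and
$$\mathbb E\big(\sqrt{\mathrm{rd}(a)}-\sqrt a\big)^2=\frac{2s(s-s_0)(s_1-s)}{s_0+s_1}\le\frac{\Delta^2}3.\tag{5}$$

Let $u,v$ be as in Theorem 4.2. We construct $A,B$ on the grid with $\mathbb E(A+B)=\alpha$ and
$$\mathbb E[d(u,A)+d(v,B)]\le K\Delta^2.\tag{6}$$
If $u,v\ge t_1$, take $A=\mathrm{rd}(u)$ and $B=\mathrm{rd}(v)$. Then (6) follows from (5) and Lemma A.1(i).

Otherwise, assume by symmetry that $u<t_1$. Take $A=t_1$ and $B=\mathrm{rd}(b)$, where $b=\alpha-t_1\ge8\Delta^2$. Then $d(u,A)\le\Delta^2$. Since $0\le v-b\le\Delta^2$, we have $0\le\sqrt v-\sqrt b\le\Delta/5$. Also $\sqrt B\ge(\sqrt8-1)\Delta$, so $\sqrt v\le\sqrt B+\frac65\Delta\le2\sqrt B$. Lemma A.1(i), (5) and Minkowski's inequality give
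$$\mathbb E\,d(v,B)\le K\Big(\frac15+\frac1{\sqrt3}\Big)^2\Delta^2\le\frac34K\Delta^2.$$
As $K\ge4$, (6) holds again.

In both cases $\sqrt{A+B}\le\sqrt\alpha+\sqrt2\Delta<1$. The grid is symmetric about $1/2$, so $(Q(A),Q(1-B)]$ is a random union of bins with expected mass $1-\alpha$. Inequalities (2) and (6) complete the proof. ∎

### Proof of Theorem 4.5: upper bound

Every bracket contains the angle of a minimizer of $W$. To see this, suppose that such an angle lies in the old bracket but outside the new one. Then a division point lies strictly between it and $\vartheta^*$. The window at that point is no shorter than the one at $\vartheta^*$, so $\vartheta^*$ is itself optimal by Lemma A.2.

The step in the last round is $h=\frac\pi4(2/(k+1))^r\le(4/(m+1))^r$. The final $\vartheta^*$ is within $h$ of an optimal angle and at least $h$ away from $0$ and $\pi/2$. Lemma A.1(ii) with $\epsilon=1$ gives $D\le Kh^2$, and (1) applies. ∎

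### Proof of Theorem 4.5: lower bound

Each conditional density will have a flat top of mass $1-\alpha$. The position of this top is encoded at $r+1$ scales, and a round of queries is likely to reveal only one more scale.

**Step 1: the hidden position.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix an absolute constant $\eta\in(0,0.01]$ such that $\eta|\chi^{(i)}|\le0.01$ for $i=1,2,3$. Put
$$R=r+1,\qquad \rho=\frac{\eta}{4m},\qquad \sigma_j=\rho^{j-1}\quad(1\le j\le R).$$
The covariate is $X=(V_1,\dots,V_R)$, uniform on $[-1,1]^R$. Define
$$\xi_0=0,\qquad\xi_j=\xi_{j-1}+\eta\sigma_jV_j,\qquad\xi=\xi_R,\qquad J_j=[\xi_{j-1}-\sigma_j,\ \xi_{j-1}+\sigma_j].$$
Thus $J_1=[-1,1]$. The middle half of $J_j$ contains $\xi$, and it contains $J_{j+1}$ when $j<R$. On $[-1,1]$ let
$$\psi(z)=z-\sum_{j=1}^R\eta\sigma_jV_j\,\chi\Big(\frac{z-\xi_{j-1}}{\sigma_j}\Big).$$
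Then $\psi(\xi)=0$. Outside $J_{j+1}$, the function $\psi$ depends only on $V_1,\dots,V_j$.

Call the largest $j$ with $z\in J_j$ the *depth* of $z$. At a point of depth $j$, only the $j$-th summand can have nonzero derivatives, so
$$|\psi'-1|\le0.01,\qquad|\psi''|\le0.01/\sigma_j,\qquad|\psi'''|\le0.01/\sigma_j^2.\tag{7}$$
In particular $\psi$ is increasing, and $|\psi(z)|\le1.01|z-\xi|<2\sigma_j$ on $J_j$.

**Step 2: the shape of the tails.** Let $\Phi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and is piecewise cubic with
$$\Phi'''(s)=\sum_{i=1}^R\frac{2^{-i}}{\sigma_i}\mathbf 1\{0<s<2\sigma_i\}.$$
For $0<s<2\sigma_j$,
$$\Phi''(s)=\sum_i2^{-i}\min(s/\sigma_i,2)\le\sum_{i\ge j}2^{1-i}+2^{1-j}\sum_{i<j}(2\rho)^{j-i}\le6\cdot2^{-j}.$$
On this range we therefore have
$$\Phi'''\ge\frac{2^{-j}}{\sigma_j},\qquad0\le\Phi''\le6\cdot2^{-j},\qquad0\le\Phi'\le12\cdot2^{-j}\sigma_j,\qquad0\le\Phi\le12\sigma_j.\tag{8}$$

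Put $G_\pm(z)=\pm\Phi(\pm\psi(z))$. This function vanishes where $\pm(z-\xi)\le0$. With the derivatives of $\Phi$ evaluated at $\pm\psi$,
$$G_\pm'=\Phi'\psi',\qquad G_\pm''=\pm\Phi''\psi'^2+\Phi'\psi'',\qquad G_\pm'''=\Phi'''\psi'^3\pm3\Phi''\psi'\psi''+\Phi'\psi'''.$$
The last formula holds outside a finite set. At a point of depth $j$ with $\pm(z-\xi)>0$, (7) and (8) give
$$0\le G_\pm'\le7,\qquad|G_\pm''|\le4,\qquad G_\pm'''\ge\frac{2^{-j}}{\sigma_j}\big(0.99^3-0.1818-0.12\big)\ge\frac{2^{-j-1}}{\sigma_j}\ge\frac14.\tag{9}$$

**Step 3: the conditional law.** The maps $\ell_-(z)=\frac\alpha2(1+z)$ and $\ell_+(z)=1-\alpha+\ell_-(z)$ send $[-1,1]$ onto $[0,\alpha]$ and $[1-\alpha,1]$. With $\beta=1/128$, define the quantile function of $Y$ given $X$ by
$$Q(t)=t\quad(\alpha\le t\le1-\alpha),\qquad Q(\ell_\pm(z))=\ell_\pm(z)+\frac{\alpha\beta}2G_\pm(z).$$
This function has a Lipschitz second derivative. Its derivative $w$ equals $1+\beta G_\pm'$ on the outer pieces, so $1\le w\le2$.

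The function $1/w$ is concave. Indeed, wherever $G_\pm\ne0$, its second derivative has almost everywhere the sign of
$$2\beta^2(G_\pm'')^2-(1+\beta G_\pm')\beta G_\pm'''\le\beta\big(32\beta-\tfrac14\big)=0,$$
and elsewhere $w=1$. Since $(\log f)'(Q(t))=(1/w)'(t)$, the density $f$ is log-concave.

We have $f\le1$ everywhere, and $f=1$ on $S=[\ell_-(\xi),\ell_+(\xi)]$, where $Q(t)=t$. Hence $L(X)=|S|=1-\alpha$.

**Step 4: what the queries reveal.** For $1\le j\le r$, call a query *$j$-close* if its argument equals $\ell_-(z)$ or $\ell_+(z)$ for some $z$ with $|z-\xi_j|\le2\sigma_{j+1}$. Such $z$ lie in $[-1,1]$, and an argument corresponds to at most one $z\in[-1,1]$.

The answer to a query that is not $j$-close is determined by $V_1,\dots,V_j$. For quantile queries this follows from Step 1, because $Q$ is determined by these variables off the closed set $N=\ell_-(J_{j+1})\cup\ell_+(J_{j+1})$. Note that $0,1\notin N$.

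For the other queries, (8) gives $\beta|G_\pm|\le\sigma_{j+1}$ on $J_{j+1}$, so every point of $Q(N)$ is $j$-close. An argument $y$ that is not $j$-close is therefore either outside the support $[Q(0),Q(1)]$ or equal to $Q(t)$ with $t\notin N$. In the second case $F(y)=t$ and $f(y)=1/w(t)$. In both cases the answer is determined.

Condition on the side information. Let $E_j$ be the event that, for each $i\le j$, no query in round $i$ is $i$-close. By induction, $E_j$ is determined by $V_1,\dots,V_j$, and on $E_j$ so are all answers in the first $j$ rounds.

Given $V_1,\dots,V_{j-1}$ and on $E_{j-1}$, the queries of round $j$ are fixed, while $\xi_j$ is uniform on an interval of length $2\eta\sigma_j$. Each query is thus $j$-close with probability at most $4\sigma_{j+1}/(2\eta\sigma_j)=1/(2m)$. A union bound in each round gives $\mathbb P(E_r)\ge2^{-r}$. On $E_r$, the output $C$ does not depend on $V_R$.

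**Step 5: the cost of the last scale.** Put $\delta=\alpha\eta\sigma_R/2$. Given $V_1,\dots,V_r$, the left end of $S$ is uniform on an interval of length $2\delta$. Each point in the middle half of that interval belongs to $S$ with probability between $1/4$ and $3/4$. Therefore
$$\mathbb E|C\triangle S|\ge2^{-r}\delta/4=8\alpha s,\qquad\text{where }s=2^{-r}\eta\sigma_R/64.$$
This bound holds for every value of the side information, and we now average over it.

Validity and $f\le1$ imply $\mathbb E|C|\ge1-\alpha=|S|$. So $\mathbb E|C\setminus S|\ge\mathbb E|S\setminus C|$, and hence $\mathbb E|C\setminus S|\ge4\alpha s$. The part of $C$ at distance at least $\alpha s$ from $S$ then has expected measure at least $2\alpha s$.

Let $y$ be at such a distance. Either $f(y)=0$, or $y=Q(\ell_\pm(z))$ with $\pm(z-\xi)\ge s$, because $w\le2$. The interval $[\xi-s,\xi+s]$ lies in $J_R$, and $G_\pm'(\xi)=G_\pm''(\xi)=0$. Integrating (9) twice gives $G_\pm'(z)\ge2^{-R-2}s^2/\sigma_R$. In either case,
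$$1-f(y)\ge\beta\,2^{-R-3}s^2/\sigma_R.$$
Using validity once more,
$$\mathbb E|C|-(1-\alpha)\ge\mathbb E\int_C(1-f)\ge\frac{\alpha\beta\,2^{-R-2}s^3}{\sigma_R}=\alpha\,2^{-28}\eta^3\Big(\frac{\eta}{16m}\Big)^{2r}.$$
Since $L(X)\le1$, the theorem holds with $c=2^{-18}\eta^{5/2}$. ∎

### Proof of Theorem 4.6

**Upper bound.** For large $N$, divide $[0,\pi/2]$ into $N$ equal cells. Subdivide each of the first and last $\lceil\sqrt N\rceil$ cells into $M=\lceil2^{\gamma+1/2}\rceil$ equal parts. For the midpoint $\vartheta$ of each resulting cell, evaluate the window with allocation $\sin^2\vartheta$, and return the shortest. This rule is distribution-free and uses $2N+O(\sqrt N)$ levels.

Apply Lemma A.1(ii) to the cell containing an optimal angle. In a subdivided cell, take $\epsilon=1$; the distance to the midpoint is at most $\pi/(4NM)$. In any other cell, take $\epsilon=N^{-1/2}$; the distance is at most $\pi/(4N)$. In both cases,
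$$D\le(1+N^{-1/2})^{2\gamma+1}\frac{(1+\gamma)\pi^2}{8N^2}.$$
A budget of $m$ levels allows $N=(1-o(1))m/2$, and (1) gives the upper bound.

**Lower bound.** Fix a distribution-free rule with $m$ levels. We may assume that on each $P_p$ its output $C$ is bounded, and we may replace $C$ by its closure.

The queried quantiles cut the line into open cells. Any cell not contained in $C$ has a subinterval outside $C$. We can move almost all of the cell's mass there, keeping the density positive and the queried quantiles unchanged. The output stays the same and must still have probability at least $1-\alpha$. So the cells contained in $C$ have total mass at least $1-\alpha$. In other words, $C\supseteq[Q(a),Q(a')]$ for queried levels $0<a<a'<1$ with $a'-a\ge1-\alpha$.

Here $a\in(0,\alpha)$ and $a'\in(1-\alpha,1)$. One of these two ranges contains at most $m/2$ levels, and each level in it is an endpoint of exactly one window. There is therefore a list of at most $m/2$ allocations, independent of $p$, such that $C$ always contains one of the corresponding windows.

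Fix $\epsilon\in(0,\pi/4)$ and put $h=(\pi/2-2\epsilon)/m$. At most $m/2$ open intervals of length $2h$ cannot cover $[\epsilon,\pi/2-\epsilon]$. Some $\varphi$ in this range is thus at distance at least $h$ from the angles of all the listed allocations. Take the law $P_p$ with $p=\sin^2\varphi$, and put $\theta_\pm=\sin^2(\varphi\pm h)$. For large $m$, Lemma A.2 and the equality case of Theorem 4.2 give
$$\frac{|C|}L-1\ge\min_\pm\frac{D(p\|\theta_\pm)}\Lambda.$$
Taylor's formula gives, uniformly in $\varphi\in[\epsilon,\pi/2-\epsilon]$,
$$D(p\|\theta_\pm)=(1+o(1))\,\frac{1+\gamma}2\,\frac{(p-\theta_\pm)^2}{p(1-p)}=(1+o(1))\,2(1+\gamma)h^2.$$
Letting $m\to\infty$ and then $\epsilon\to0$ yields $\liminf m^2\mathcal E_m\ge(1+\gamma)\pi^2/(2\Lambda)$. ∎
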